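# The Denoising Capacity of Sparsely Observed Gaussian Low-Rank Matrices: Sharp Large-Rank Error Formulas and Approximate Completion at the Counting Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**: The accuracy of low-rank fitting with missing data is often judged by comparing the number of parameters with the number of observed entries. We determine the true accuracy for a matrix with independent standard Gaussian factors of large rank r, observed at O(r) positions per row and column, in Gaussian noise of any fixed positive level. One explicit system of equations, with one unknown per row and column, governs the answer. First, for every pattern without short cycles, the system gives the least mean squared error of denoising an observed entry and of predicting it from the others, up to a small average discrepancy. Second, for well-connected random patterns with known, possibly unequal, sampling probabilities, it gives the least error at every entry, and a polynomial-time algorithm attains that error. Here the matrix must be large compared with r. Third, a parameter count, applied with a small margin, identifies almost all the rows and columns that are reliable at low noise. In particular, for bounded aspect ratio, (1+θ)r(m+n) uniformly sampled noise-free entries of such an m×n matrix suffice for polynomial-time completion with relative mean squared error ε. This holds for any θ, ε > 0, once r and then m and n are large. The completion is approximate, not exact.

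**Index terms**: Linear subspaces, Missing data, Matrix completion, Denoising capacity, Minimum mean squared error, Message passing, Self-avoiding walks.

## 1. Introduction

An m×n matrix of rank r has r(m+n−r) degrees of freedom. Chen and Suter (2005) showed that, to first order in the noise level σ, the singular value decomposition (SVD) leaves a total squared error of σ²r(m+n−r). They called this its *denoising capacity*. In structure from motion (SFM), one of their main applications, the measurement matrix is incomplete. There they used the count as a heuristic, choosing a reliable submatrix by weighing its parameters against its observed entries (Chen and Suter 2004). This paper asks how far that count can be trusted, and what replaces it when the noise is not small.

### 1.1. Low Rank Matrices with Missing Data

**Guarantees up to constant factors.** The classical theory of completion (Candès and Recht 2009; Keshavan *et al.* 2010) has recently reached the optimal order of sample size (Hariri 2026; Yan *et al.* 2026). These results cover far more matrices than ours, but their constant factors leave open whether the count itself is attainable. With very few entries, spectral methods achieve partial recovery (Bordenave *et al.* 2020).

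**Fixed patterns.** Errors specific to each entry are known for rank-one and additive matrices (Király and Theran 2013; Chen *et al.* 2024). At higher rank, Bhojanapalli and Jain (2014) prove recovery on expanders with order r² entries per row.

**Exact constants.** Exact Bayes errors are known for dense problems in which each observation carries vanishing information (Lelarge and Miolane 2019; Barbier *et al.* 2024). They are also known for dense Gaussian linear measurements (Maillard *et al.* 2024; Xu *et al.* 2025). For uniformly sampled entries, message passing performs close to the counting bound in experiments (Parker *et al.* 2014). Non-rigorous calculations predict that it reaches the bound at low rank (Kabashima *et al.* 2016). We know of no earlier proof of this prediction.

### 1.2. Denoising Capacity of an Incomplete Matrix

When the number of observations is comparable to the number of parameters, the errors in the two factors feed into each other. Three questions arise.

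*How much noise must remain at each entry, for an irregular pattern and at a given noise level?*

*Can an efficient algorithm reach that limit?*

*Does counting parameters identify the reliable part of the matrix?*

We answer them for Gaussian factors of large rank and sparse patterns. The algorithm requires a random pattern.

### 1.3. Paper Outline

Section 2 states the results. Section 3 works out uniform sampling, and section 4 returns to the earlier counting rules. Appendix A.1 contains the preliminary material, and appendices A.2–A.4 prove the three results.

## 2. Major results

Let V be the set of all N = m+n rows and columns. Each v ∈ V has an independent factor $z_v\sim\mathcal N(0,I_r)$. For a row u and a column v, put

$$A_{uv}=\frac{z_u\cdot z_v}{\sqrt r},\qquad B_{uv}=A_{uv}+\sigma\zeta_{uv},\tag{1}$$

where the $\zeta_{uv}$ are independent standard normal variables. Each entry of A has variance 1. The values of r and σ are known, and $B_{uv}$ is observed for uv in a pattern Ω. We regard Ω as a bipartite graph on V.

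A symmetric N×N array w describes the pattern. For a fixed pattern, $w_{uv}$ is the indicator of uv ∈ Ω. For a random pattern, it is the probability of that event. Let p be the sum of $w_{uv}$ over the matrix positions.

Define $q\in[0,1)^V$ to be the coordinatewise largest solution of

$$\frac{q_v}{1-q_v}=\frac1r\sum_u\frac{w_{uv}\,q_u}{1+\sigma^2-q_uq_v},\qquad v\in V.\tag{2}$$

It exists and is the limit of a monotone iteration (appendix A.1.3). We call $q_v$ the *quality* of v.

For uv ∈ Ω, let $D_{uv}$ be the least mean squared error for estimating $A_{uv}$ from all the observations. Let $P_{uv}$ be the least error when $B_{uv}$ is withheld.

**Result 1 (*Denoising capacity of a fixed pattern*)**: Fix K ≥ 1 and σ, ε > 0. There are $r_0$ and g such that the following holds for all $r\ge r_0$ and all m, n. If Ω has at most Kr entries in each row and column, and no cycle shorter than g, then

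$$\sum_{uv\in\Omega}\left(\big|P_{uv}-(1-q_uq_v)\big|+\left|D_{uv}-\frac{\sigma^2(1-q_uq_v)}{1+\sigma^2-q_uq_v}\right|\right)\le\varepsilon rN.\tag{3}$$

No regularity or expansion is assumed, and neither $r_0$ nor g depends on N. Result 1 concerns all estimators, regardless of cost. The next result adds an algorithm and covers the missing entries.

**Result 2 (*The capacity is attained in polynomial time*)**: Fix K ≥ 1 and σ, ε > 0. Let $r\ge r_0(K,\sigma,\varepsilon)$, $N\ge N_0(r,K,\sigma,\varepsilon)$ and m, n ≥ N/K. Suppose that positions are sampled independently of each other and of the data, with known probabilities satisfying

$$w_{uv}\le\frac{Kr}{N},\qquad (w^k)_{uv}\ge\frac{r^k}{KN}\tag{4}$$

for some odd k ≤ K and every row u and column v. Then, for every row u and column v:

(i) every estimator of $A_{uv}$ has mean squared error at least $1-q_uq_v-\varepsilon$;

(ii) a randomized algorithm using $N^{C(K,\sigma,\varepsilon)}$ arithmetic operations has mean squared error at most $1-q_uq_v+\varepsilon$.

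Here $w^k$ is a matrix power, and the errors are averaged over the pattern too. Condition (4) holds if all the probabilities are comparable to r/N. It also permits zero probabilities, as in sampling from a band of width proportional to N.

To interpret q, regard a set S ⊂ V as a submatrix, and let w(S) be the total weight of its positions. Let $S_\kappa$ be the largest set maximizing

$$w(S)-\kappa r|S|.\tag{5}$$

For κ = 1 this is the surplus of observations over factor coordinates. The function is supermodular, so the largest maximizer exists. It can be found by a minimum cut (Goldberg 1984).

**Result 3 (*The reliable submatrix*)**: For any weights w, any σ > 0 and any 0 < θ < 1,

$$\sum_{v\in S_{1+\theta}}\log^+\frac{\theta(1-q_v)}{2\sigma^2}\le\frac p{\theta r},\qquad
\sum_{v\notin S_{1-\theta}}\log^+\frac{\theta}{2(1-q_v)}\le\frac p{\theta r}.\tag{6}$$

In results 1 and 2 we have p ≤ KrN/2. So for any M > 0, with at most KN/(θM) exceptions,

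- $1-q_v\le 2e^M\sigma^2/\theta$ inside $S_{1+\theta}$;
- $1-q_v\ge\theta e^{-M}/2$ outside $S_{1-\theta}$, however small the noise.

The main idea of the proofs is as follows. Given estimates of its neighbours, a factor is estimated by weighted ridge regression. A transport inequality shows that, on a tree, this regression approximates the whole posterior law. It therefore yields upper and lower bounds at once. A small amount of side information makes the two bounds meet. For result 1 we remove the side information by an entropy argument. For result 2 we compute a substitute for it from long paths in the pattern.

## 3. Denoising capacity under uniform sampling

Sample each position with the same probability, and let

$$\rho=\frac{r(m+n)}p$$

be the ratio of parameters to observations.

**Corollary (*The counting bound*)**: Fix ρ > 0 and a bound on the aspect ratio. Take r, and then N, sufficiently large in terms of the fixed quantities.

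(i) If ρ < 1 and ε > 0 is fixed, a polynomial-time algorithm estimates every entry from noise-free observations with mean squared error at most ε.

(ii) If ρ > 1, there is η > 0, independent of σ, such that every estimator has mean squared error at least η at each fixed σ > 0.

**Proof:** If S contains fractions a and b of the rows and columns, then

$$w(S)=pab\le p|S|/N,$$

with equality for S = V. So for small θ we have $S_{1+\theta}=V$ when ρ < 1, and $S_{1-\theta}=\emptyset$ when ρ > 1.

By symmetry, q is constant on the rows and on the columns. Result 3 gives $1-q_v=O(\sigma^2)$ in the first case. In the second it gives a positive lower bound independent of σ. Now apply result 2, adding a little artificial noise for (i). □

For a square matrix, (2) has the solution

$$q=\left(\frac1\rho-\sqrt{\Big(\frac1\rho-1\Big)^2+\sigma^2}\right)_+.\tag{7}$$

Thus q > 0 exactly when ρ < 2/(1+σ²). Table 1 gives the behaviour at low noise.

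Table 1: The least error $1-q^2$ at a missing entry, to leading order as σ → 0 in (7).

| Ratio | Error |
|---|---|
| ρ < 1 | σ²ρ/(1−ρ) |
| ρ = 1 | 2σ |
| 1 < ρ < 2 | 4(ρ−1)/ρ² |
| ρ ≥ 2 | 1 |

## 4. A re-examination of some existing results

Equation (2) implies that the total denoising error given by the formula in (3) is

$$\sigma^2r\sum_vq_v+\sigma^2\sum_{uv\in\Omega}\frac{(1-q_u)(1-q_v)}{1+\sigma^2-q_uq_v}.$$

When every $1-q_v$ is O(σ²), this equals σ²r(m+n)(1+O(σ²)). We recover the formula of Chen and Suter (2005), whose term −r² is negligible in our regime. Table 1 shows that missing entries behave differently. Their error is larger than σ²ρ by the factor 1/(1−ρ), and the first-order description breaks down at ρ = 1.

Result 3 supports the selection heuristic of Chen and Suter (2004) and refines it. The largest submatrix with the smallest ratio r|S|/w(S) is the innermost nonempty set $S_\kappa$. The reliable part extends outwards from it, as far as κ = 1. The remaining rows and columns need not be discarded, since the regression (13) discounts them according to their quality.

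Finally, the corollary confirms, in our order of limits and for approximate recovery, the threshold predicted by Kabashima *et al.* (2016). Formula (7) agrees with the small-rank limit found for dense Gaussian measurements by Maillard *et al.* (2024).

## 5. Conclusion

For Gaussian factors of large rank, the system (2) describes the denoising capacity of a sparsely observed matrix at every fixed positive noise level. It applies to all patterns of degree O(r) without short cycles. For the random patterns of result 2, it is attained in polynomial time, and the parameter count is the threshold for accurate completion.

We have not proved exact completion, or given an efficient algorithm for every fixed pattern. The constants are not practical. SFM matrices have small rank and many short cycles, so the theorems do not apply to them directly.

## Appendix A.1: Preliminary knowledge

### A.1.1 Notation

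Put c = 1+σ² and assume ε < 1. Constants C may depend on K, σ, ε and on auxiliary parameters chosen in terms of them. Constants $C_r$ may also depend on r. It suffices to prove the results with ε multiplied by a constant depending only on K and σ.

We write W for the quadratic Wasserstein distance and KL for relative entropy. Except in appendix A.4, we assume $\sum_uw_{uv}\le Kr$.

### A.1.2 Three standard facts

**(F1)** For laws ν, ν′ on the line, joint convexity of KL gives

$$\mathrm{KL}\big(\nu*\mathcal N(0,\sigma^2)\,\|\,\nu'*\mathcal N(0,\sigma^2)\big)\le \frac{W^2(\nu,\nu')}{2\sigma^2}.$$

**(F2)** (Talagrand 1996) If $0\prec\Gamma\preceq I$, then $W^2(\nu,\mathcal N(\mu,\Gamma))\le2\,\mathrm{KL}(\nu\|\mathcal N(\mu,\Gamma))$.

**(F3)** (Wu and Verdú 2012) The least mean squared error for a scalar observed in independent $\mathcal N(0,\sigma^2)$ noise is a weakly continuous function of its law. This error is translation invariant and at most σ².

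### A.1.3 The quality equations

Let 0 ≤ δ ≤ 1. Given input qualities $q_u\in[0,1]$ with weights $w_u$, define the output t ∈ [0,1) by

$$t=\delta(1-t)+\frac1r\sum_uw_uG(t,q_u),\qquad G(t,s)=\frac{s(1-t)}{c-ts}.\tag{8}$$

The function G decreases in t. It is increasing and C-Lipschitz in s. The left side of (8) minus the right side therefore has slope at least 1 in t. Consequently the output is unique, and any number that satisfies (8) up to an error η is within η of it. The output increases with the inputs, the weights and δ.

Applying (8) at every vertex defines a monotone map $F_\delta$ on $[0,1]^V$. Its iterates from 1 decrease to its largest fixed point. For δ = 0 that point is q.

In terms of the odds $x_u=q_u/(1-q_u)$ and $y=t/(1-t)$, equation (8) reads

$$y=\delta+\frac1r\sum_uw_uh(x_u,y),\qquad h(x,y)=\frac{x}{c+\sigma^2x+x/(1+y)}.\tag{9}$$

Thus $\delta\le y\le y_*:=1+K/\sigma^2$. The function h increases in both arguments, and

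$$h(\alpha x,\alpha y)<\alpha h(x,y)\qquad(\alpha>1,\ x>0).\tag{10}$$

**Lemma 1**: *(a) For δ > 0, the map $F_\delta$ has a unique fixed point $\bar q$. The iterates from 0 and from 1 converge to it in the maximum norm, at a rate depending only on K, σ and δ.*

*(b) If q ≥ η > 0 everywhere, then $F_0^T(\eta)\ge q-\varepsilon$ for all $T\ge T_0(K,\sigma,\eta,\varepsilon)$.*

**Proof:** (a) Suppose two inputs have odds x′ ≤ αx with α ≥ 1. By (10), the right side of (9) at (x′, αy) is at most δ+α(y−δ) ≤ αy. Hence y′ ≤ αy. Substituting this into (9) gives

$$\frac{y'}y-1\le(\alpha-1)\Big(1-\frac\delta{y_*}\Big).$$

After one iteration all odds lie in $[\delta,y_*]$, and (a) follows.

(b) Let x be the odds of q. Suppose the current odds are at least αx, with α ≤ 1−ε. By (10), the next odds are also at least αx. The term σ²x in the denominator of h gives

$$h(\alpha x_u,\alpha x_v)\ge(1+\eta')\,\alpha h(x_u,x_v),$$

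where η′ > 0 depends only on K, σ, η and ε. So the next odds are in fact at least (1+η′)αx. Initially $\alpha\ge\eta/y_*$. The odds therefore reach (1−ε)x in a bounded number of steps and stay above it. □

The next lemma shows that δ has little effect on average, uniformly over patterns.

**Lemma 2**: *Let $\underline q$ be the largest solution of (2) for the weights $(1-\sqrt\delta)w$, so that $\underline q\le q\le\bar q$. If δ is sufficiently small in terms of K, σ and ε, then*

$$\sum_v(\bar q_v-\underline q_v)\le2\varepsilon N.$$

**Proof:** Put f(t) = t+log(1−t) and

$$\Phi_\pi(t)=r\sum_vf(t_v)-\pi\sum_{uv}w_{uv}\log(c-t_ut_v),$$

where the last sum is over matrix positions. Let q′ maximize $\Phi_{1-\sqrt\delta}$ on $[0,1)^V$. Its partial derivatives vanish, including at any zero coordinate, where they cannot be negative. So q′ solves the equations defining $\underline q$, and $q'\le\underline q$. The logarithms $\log(c-t_ut_v)$ are bounded, so

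$$\Phi_1(\bar q)-\Phi_1(q')\le C\sqrt\delta\,rN.$$

We divide the vertex terms among the edges. The equation for $\bar q$ says

$$r=r\delta\,\frac{1-\bar q_v}{\bar q_v}+\sum_uw_{uv}b_{vu},\qquad b_{vu}=\frac{G(\bar q_v,\bar q_u)}{\bar q_v}.$$

Set $\psi_{uv}(s,t)=b_{uv}f(s)+b_{vu}f(t)-\log(c-st)$. Since $0\le-f(t)\le t^2/(2(1-t))$,

$$\sum_{uv}w_{uv}\big[\psi_{uv}(\bar q_u,\bar q_v)-\psi_{uv}(q'_u,q'_v)\big]\le C\sqrt\delta\,rN.\tag{11}$$

We claim that $(\bar q_u,\bar q_v)$ is the unique maximizer of $\psi_{uv}$. At a point with odds (x,y), the partial derivatives are

$$h(y,x)-b_{uv}x\quad\text{and}\quad h(x,y)-b_{vu}y.$$

They vanish at the claimed maximizer. By (10), both are positive on the open segment joining its odds to the origin, so the origin is not a maximizer. Neither is a point with exactly one zero coordinate, since the derivative in that coordinate is positive.

Finally, suppose there were two distinct positive critical points. Order them so that α = max(x′/x, y′/y) > 1, say y′ = αy. Then

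$$b_{vu}y'=h(x',y')\le h(\alpha x,\alpha y)<\alpha b_{vu}y,$$

a contradiction. This proves the claim, so every bracket in (11) is nonnegative.

Now take δ ≤ ε/2 and a vertex with $\bar q_v-q'_v\ge\varepsilon$. Its equation gives $\sum_uw_{uv}\bar q_u\ge\sigma^2\varepsilon r/2$. Hence its neighbours with $\bar q_u\ge\sigma^2\varepsilon/(4K)$ have total weight at least σ²εr/4. All the odds are at most $y_*$. By the claim and compactness, each of these edges has a bracket bounded below by a positive number depending only on K, σ and ε. By (11), there are at most εN such vertices when δ is small. □

## Appendix A.2: Denoising capacity of a fixed pattern

Give each vertex a *hint* $\omega_v=\sqrt\delta\,z_v+\mathcal N(0,I_r)$, with independent noise. Hints are used only in the analysis. Using side information to match message passing with the Bayes error follows Deshpande *et al.* (2017).

### A.2.1 One vertex

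A *summary* of a factor z, given data $\mathcal D$, is a $\mathcal D$-measurable triple (μ, Γ, t) with $0\preceq\Gamma\preceq I$ and t ∈ [0,1]. We require (t, Oμ, Oz) to have the same law as (t, μ, z) for every orthogonal matrix O. The *error* of the summary is

$$\mathcal E=E\left[\frac{W^2\big(\mathrm{law}(z\mid\mathcal D),\mathcal N(\mu,\Gamma)\big)}r+\left|\frac{|\mu|^2}r-t\right|+\left|\frac{\operatorname{tr}\Gamma}r-(1-t)\right|\right].\tag{12}$$

The trivial summary (0, I, 0) has error 0 when there are no data, and error at most 2 in general. When z is revealed, (z, 0, 1) has error at most $\sqrt{2/r}$.

Consider a vertex with factor z, hint ω and at most 2Kr children u. The pairs $(z_u,\mathcal D_u)$ are independent of each other and of (z, ω), and have summaries $(\mu_u,\Gamma_u,t_u)$. We observe $B_u=z\cdot z_u/\sqrt r+\sigma\zeta_u$. Put $\tau_u=c-t_u$ and

$$\Gamma=\Big((1+\delta)I+\sum_u\frac{\mu_u\mu_u^T}{r\tau_u}\Big)^{-1},\qquad
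\mu=\Gamma\Big(\sqrt\delta\,\omega+\sum_u\frac{\mu_uB_u}{\sqrt r\,\tau_u}\Big).\tag{13}$$

Let t be the output of (8) for the inputs $t_u$ with unit weights.

Related Gaussian updates were studied by Okajima and Kabashima (2021). The proof below uses the idea that random projections of a posterior are nearly Gaussian (Reeves 2017), and the resolvent calculation of Marchenko and Pastur (1967).

**Lemma 3**: *The triple (μ, Γ, t) is a summary of z given ω and all the $\mathcal D_u$ and $B_u$. Its error is at most $C(e+\sqrt e)$, where*

$$e=r^{-1/2}+\frac1r\sum_u\mathcal E_u.$$

**Proof:** Rotation invariance is inherited from the children.

*The posterior.* Couple the posterior of $z_u$ optimally with $\mathcal N(\mu_u,\Gamma_u)$, and project both onto the independent vector $z/\sqrt r$. Since $\operatorname{Var}(z^T\Gamma_uz\mid\Gamma_u)\le2r$, we obtain

$$E\,W^2\left(\mathrm{law}\Big(\frac{z\cdot z_u}{\sqrt r}\,\Big|\,z,\mathcal D_u\Big),\ \mathcal N\Big(\frac{z\cdot\mu_u}{\sqrt r},1-t_u\Big)\right)\le2\mathcal E_u+2\sqrt{2/r}.\tag{14}$$

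Define an ideal model with the same law of $(z,\omega,(\mathcal D_u))$, but with conditionally independent observations $B'_u\sim\mathcal N(z\cdot\mu_u/\sqrt r,\tau_u)$. Its posterior for z is exactly the Gaussian law given by (13).

The true observations are also conditionally independent. By (F1) and (14), the relative entropy of the true joint law from the ideal one is at most Cre. The chain rule gives the same bound for the expected relative entropy between the posteriors. Then (F2) bounds the first term of (12) by Ce.

*The trace.* Let $\Gamma^{(u)}$ be Γ with child u omitted, and put $k_u=\mu_u^T\Gamma^{(u)}\mu_u/(r\tau_u)$. Taking the trace of $\Gamma\Gamma^{-1}$ and using the Sherman–Morrison formula,

$$r=(1+\delta)\operatorname{tr}\Gamma+\sum_u\frac{k_u}{1+k_u}.$$

Given $t_u$, $|\mu_u|$ and the other children, the direction of $\mu_u$ is uniform. Also $|\operatorname{tr}\Gamma^{(u)}-\operatorname{tr}\Gamma|\le1$. With $t'=1-\operatorname{tr}\Gamma/r$, it follows that

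$$E\left|k_u-\frac{t_u(1-t')}{\tau_u}\right|\le C(\mathcal E_u+r^{-1/2}).$$

Thus t′ satisfies (8) with mean absolute error at most Ce, and E|t′−t| ≤ Ce.

*The norm.* By (14), couple B and B′ so that E|B−B′|² ≤ Cre. The linear map from B to μ in (13) has norm at most 1/(2σ). The ideal posterior mean μ′ therefore satisfies E|μ−μ′|² ≤ Cre. Given the $\mathcal D_u$, it has law $\mathcal N(0,I-\Gamma)$, so

$$E\big||\mu'|^2/r-t'\big|\le\sqrt{2/r}.$$

The Cauchy–Schwarz inequality now bounds the middle term of (12) by $C(e+\sqrt e)$. □

### A.2.2 Trees and entries

We use two kinds of tree with labels in V.

- The first is the neighbourhood on one side of an edge in a pattern without short cycles, with each edge retained independently with probability π. Its weights are $w=\pi1_\Omega$.
- The second is the *Poisson tree* with weights w. A node labelled v has, independently for each u, a Poisson($w_{uv}$) number of children labelled u. Each node has its own independent factor.

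In both cases, for every function f: V → [0,1],

$$E\Big|\sum_{u\text{ child of }v}f(u)-\sum_uw_{uv}f(u)\Big|\le C\sqrt r.\tag{15}$$

Fix a depth T, and place summaries based on independent data at the nodes of that depth. Apply (13) upwards, using the trivial summary at any node with more than 2Kr children. In this subsection, o(1) refers to r → ∞ and is uniform over weights and labels.

**Lemma 4**: *If the errors at depth T are o(1), so is the error at the root. If the qualities at depth T are within o(1) in mean of the values $q^0_u$ at their labels, then the root quality is within o(1) in mean of $F_\delta^T(q^0)_v$, where v is the root's label.*

**Proof:** By (15), a node has too many children with probability o(1). For the first claim, apply Lemma 3 conditionally on the labelled tree, average using concavity of $e+\sqrt e$, and use induction.

For the second, insert the deterministic output into the random equation (8). By (15), the Lipschitz bound on G and induction, the residual has mean absolute value o(1). □

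**Lemma 5**: *Suppose $(z_a,\mathcal D_a)$ and $(z_b,\mathcal D_b)$ are independent and have summaries with errors o(1). Then*

$$E\,W^2\left(\mathrm{law}(A_{ab}\mid\mathcal D_a,\mathcal D_b),\ \mathcal N\Big(\frac{\mu_a\cdot\mu_b}{\sqrt r},\,1-t_at_b\Big)\right)=o(1).$$

**Proof:** Each of the following replacements costs o(1) in $EW^2$. By (14), replace $A_{ab}$ by $z_a\cdot\mu_b/\sqrt r$ plus independent Gaussian noise of variance $1-t_b$. Next replace the posterior of $z_a$ by $\mathcal N(\mu_a,\Gamma_a)$. This is allowed because $\mu_b$ is independent of it and $E\mu_b\mu_b^T\preceq(1+o(1))I$.

The resulting law is Gaussian, with the stated mean and with variance

$$1-t_b+\mu_b^T\Gamma_a\mu_b/r.$$

The direction of $\mu_b$ is uniform, so the last term is $t_b(1-t_a)+o(1)$ in mean. □

In particular, both the least error and the error of $\mu_a\cdot\mu_b/\sqrt r$ equal $E(1-t_at_b)+o(1)$.

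### A.2.3 Proof of result 1

Choose δ by Lemma 2, and then T by Lemma 1(a). Put g = 2T+3. For each ab ∈ Ω, the neighbourhoods of depth T on its two sides are then disjoint trees. Take r large.

*Lower bounds.* Reveal all the hints, and the factors at depth T in the two trees. Data outside the trees then carry no further information about $A_{ab}$. Lemmas 1, 4 and 5 give

$$P_{ab}\ge1-\bar q_a\bar q_b-\varepsilon.$$

Let $H(s)=\sigma^2s/(\sigma^2+s)$, the least error for a Gaussian variable of variance s observed in the noise. The centred Gaussian laws of variance at most 1 form a compact set. So (F3) and Lemma 5 also give

$$D_{ab}\ge H(1-\bar q_a\bar q_b)-\varepsilon.$$

*Upper bounds.* Give the edges independent uniform arrival times in [0,1], and condition on these times. Let $\mathcal R_{ab}^\pi$ be the observations other than $B_{ab}$ that arrive before time π. The chain rule for mutual information, applied in order of arrival, gives

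$$\int_0^1\sum_{ab\in\Omega}I(\omega;B_{ab}\mid\mathcal R^\pi_{ab})\,d\pi=I(\omega;B)\le I(\omega;z)\le\frac{\delta rN}2.$$

Fix $\pi\ge1-\sqrt\delta$ at which the summands $I_{ab}$ total at most $\sqrt\delta\,rN/2$.

Suppose first that the hints are available together with $\mathcal R^\pi_{ab}$. Start from trivial summaries at depth T of the retained trees. The fixed point for δ and the weights πw is at least $\underline q$. By Lemmas 1, 4 and 5, the prediction error is at most $1-\underline q_a\underline q_b+\varepsilon$.

Removing the hints increases the least error by

$$E\big(E[B_{ab}\mid\mathcal R^\pi_{ab},\omega]-E[B_{ab}\mid\mathcal R^\pi_{ab}]\big)^2.$$

Couple the two conditional laws maximally. By Pinsker's inequality, the samples differ with probability at most $\sqrt{I_{ab}/2}$. Their fourth moments are bounded in terms of σ. Hence the increase is at most $C(\sigma)I_{ab}^{1/4}$, and

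$$P_{ab}\le1-\underline q_a\underline q_b+\varepsilon+C(\sigma)I_{ab}^{1/4}.$$

A linear combination of the best predictor with $B_{ab}$ shows that $D_{ab}\le H(P_{ab})$.

The function H is increasing and 1-Lipschitz. The left side of (3) is therefore at most a constant, depending only on K and σ, times

$$r\sum_v(\bar q_v-\underline q_v)+\varepsilon rN+(rN)^{3/4}\Big(\sum_{ab}I_{ab}\Big)^{1/4}.$$

Lemma 2 finishes the proof, provided δ was also chosen below ε⁸. □

## Appendix A.3: Attaining the capacity in polynomial time

For fixed r, the neighbourhoods of bounded depth around boundedly many vertices can be coupled with independent Poisson trees. The coupling fails with probability tending to zero as N → ∞. This is the usual breadth-first coupling, and it is uniform because $w_{uv}\le Kr/N$.

### A.3.1 The lower bound

Use this coupling and reveal the same information as in appendix A.2.3. Every estimator of $A_{ab}$ then has error at least $1-\bar q_a\bar q_b-\varepsilon$. By (8) and (4),

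$$\max_v(\bar q_v-q_v)\le\delta+\frac{C(K,\sigma)}N\sum_u(\bar q_u-q_u).$$

Lemma 2 proves result 2(i).

### A.3.2 An ideal starting point

If max q ≤ ε, the algorithm returns zero. Assume from now on that max q > ε.

By (4), every $\sum_uw_{uv}$ is at least r/C. By (2) and the bound on the odds, q and wq/r agree up to constant factors. So a vertex with $q_v>\varepsilon$ forces the sum of q on the opposite side to be at least N/C. Applying $w^k$ and then w shows that q ≥ 1/C everywhere.

Let λ be the largest eigenvalue of w. Equation (2) gives

$$\frac{(wq)_v}{q_v}\ge r\,\frac{c-q_v}{1-q_v}\ge r(c+\sigma^2q_v).$$

Hence, for large r,

$$\chi:=\frac{rc+2}{\lambda}\le1-\frac1C.\tag{16}$$

Let φ be the positive eigenvector, normalized so that $\sum\phi_v^2=N$ on each side. By (4), 1/C ≤ φ ≤ C. The Markov kernel $w_{uv}\phi_v/(\lambda\phi_u)$ has entries at most C/N, and its kth power has entries at least 1/(CN) between opposite sides. Doeblin's coupling therefore gives

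$$(w^j)_{uv}\le\frac{C\lambda^j}N,\qquad (w^j)_{uv}=\frac{\lambda^j\phi_u\phi_v}N\big(1+O(e^{-j/C})\big).\tag{17}$$

Both hold for j ≥ 1, the second when j has the parity of a path from u to v.

Put $X_{uv}=\sqrt r\,B_{uv}$ on observed edges and zero elsewhere. Write $X_\gamma$ for the product along a path γ. Consider a given path of i observed edges with factors $z_0,\dots,z_i$. The Gaussian identity

$$E_{z'}\big[((z\cdot z')^2+\sigma^2r)(x|z'|^2+yr)\big]=\big(x(r+2)+yr\big)|z|^2+\sigma^2r^2(x+y)$$

shows that each edge multiplies the sum of nonnegative coefficients x, y by at most rc+2. Using rotation invariance as well,

$$\begin{gathered}E[X_\gamma^2z_iz_i^T]=\beta_iI,\qquad \max(\beta_i,\,EX_\gamma^2)\le(rc+2)^i,\\ E\big[|z_0|^2X_\gamma^2|z_i|^2\big]\le r(r+2)(rc+2)^i.\end{gathered}\tag{18}$$

On a Poisson tree with root v, define

$$\xi_v^L=\frac1{\lambda^L\phi_v}\sum_\gamma X_\gamma\,\phi_{\mathrm{end}(\gamma)}\,z_{\mathrm{end}(\gamma)},$$

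where the sum is over descending paths of length L. Since $E[(z\cdot z')z'\mid z]=z$ and wφ = λφ, this is a martingale starting at $z_v$. Group pairs of paths by the number i of edges they share. This gives $E\xi_v^L(\xi_v^L)^T=\nu_v^LI$, where

$$\nu_v^L=\sum_{i=0}^L\frac{\beta_i\,(w^i\phi^2)_v}{\lambda^{2i}\phi_v^2}.\tag{19}$$

Here φ² is the coordinatewise square. The ith term is at most $C\chi^i$. So $\nu_v^L$ tends to some $\nu_v\in[1,C]$, and $\xi_v^L$ tends to some $\xi_v$ in mean square, both at a uniform geometric rate. For fixed r and L, all moments of $\xi_v^L$ are uniformly bounded. Hence, for fixed r, the variables $|\xi_v|^2$ are uniformly integrable.

**Lemma 6**: *Given $\xi_v$, the triple*

$$t=\frac r{\max(r,|\xi_v|^2)},\qquad\mu=t\xi_v,\qquad\Gamma=(1-t)I\tag{20}$$

*is a summary of $z_v$ whose error tends to zero as r → ∞. Moreover, Et ≥ 1/C.*

**Proof:** The grouping used for (19), with the last bound in (18), gives $E|z_u|^2|\xi_u|^2\le Cr^2$. Given $z_v$, the recursion

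$$\xi_v=\frac1{\lambda\phi_v}\sum_{u\text{ child of }v}X_{vu}\phi_u\xi_u$$

is a compound Poisson sum with mean $z_v$. Therefore

$$E\big(z_v\cdot\xi_v-|z_v|^2\big)^2\le\frac C\lambda\max_uE\big[(3|z_u|^2+\sigma^2r)|\xi_u|^2\big]\le Cr.$$

Thus $z_v\cdot\xi_v/r$ and $|z_v|^2/r$ tend to 1 in probability. In particular, $|\xi_v|^2\ge(1-o(1))r$ with high probability. It follows that the component of $z_v$ along $\xi_v$ is within $o(\sqrt r)$ of μ, and that the orthogonal component has squared length (1−t)r+o(r).

By rotation invariance, the direction of the orthogonal component is uniform, given $\xi_v$ and these scalars. Couple it with the corresponding direction of a sample from $\mathcal N(\mu,\Gamma)$. All three terms in (12) tend to zero in probability, and they are uniformly integrable.

Finally, $Et\ge r/(r+E|\xi_v|^2)$ by Jensen's inequality. □

### A.3.3 Computing the starting point

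The vectors ξ are not observed, but their inner products can be estimated. We use sums over self-avoiding paths, following Hopkins and Steurer (2017). For distinct u and v, define

$$M_{uv}=\frac N{\lambda^\ell\phi_u\phi_v}\sum_\gamma X_\gamma,\tag{21}$$

summing over self-avoiding paths of length ℓ from u to v. By (16), we can choose ℓ of order log N, with the appropriate parity, such that $\chi^\ell\le N^{-2}$.

In this subsection r is fixed, and o(1) refers to N → ∞.

**Lemma 7**: *Delete a bounded set of vertices, and fix a bounded set U of the remaining ones. The data can be coupled with independent Poisson trees rooted at U, with the same root factors, so that*

$$M_{uv}-\xi_u\cdot\xi_v\to0$$

*in probability for all distinct u, v ∈ U. The convergence is uniform over the weights and the two sets.*

**Proof:** *The second moment.* The pairs γ = γ′ contribute at most $CN\chi^\ell=o(1)$ to $EM_{uv}^2$.

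For distinct paths, the intersection consists of an initial segment with i ≥ 0 edges, a final segment with j ≥ 0 edges, and k ≥ 0 other components. Each component is a path or a single vertex. Let s ≥ i+j be the total number of shared edges.

Condition on the edges being present. Integrating out the noise and the interior vertices of an unshared stretch leaves the inner product of its two end factors. Bound this by the product of their norms. The shared components then separate, and (18) bounds the expectation by $C_r^{k+2}(rc+2)^s$.

Next sum the edge probabilities over the vertex labels. Given γ, the path γ′ has k+1 unshared stretches, with fixed ends and total length ℓ−s. By (17), their total weight is at most $(C/N)^{k+1}\lambda^{\ell-s}$. The sum over γ is at most $C\lambda^\ell/N$. So each arrangement of the intersection contributes at most

$$C_r(C_r/N)^k\chi^{i+j}$$

to $EM_{uv}^2$. Each of the k components is specified by its two positions, its length and its orientation. For given i, j, k there are therefore at most $(2(\ell+1)^3)^k$ arrangements. All the terms with k ≥ 1 total $O(\ell^3/N)$.

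For k = 0, the expectation given the edges is exactly $r\beta_i\beta_j$. For fixed i and j, drop the self-avoidance constraint and apply (17) to the two middle stretches. The contribution is at most r times the product of the ith term of $\nu_u$ and the jth term of $\nu_v$, plus o(1). The bound $C_r\chi^{i+j}$ is summable, so

$$EM_{uv}^2\le r\nu_u\nu_v+o(1).\tag{22}$$

*The conditional mean.* Fix L. Let $\mathcal F_L$ reveal the explorations to depth L from u and v, including their factors and observations. With probability 1−o(1), they are disjoint trees. Their sizes and all the revealed values are bounded in probability.

A contributing path descends the first tree to a vertex u′ of depth L, and ends by ascending the second tree from a vertex v′. If its middle part avoids the other explored vertices, that part has conditional mean $z_{u'}\cdot z_{v'}$ times the product of its edge probabilities. By (17), these products sum to

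$$\frac{\lambda^{\ell-2L}\phi_{u'}\phi_{v'}}N\,(1+o(1)).$$

Indeed, the walks that repeat a vertex or meet a given bounded set have relative weight O(ℓ²/N).

Any other path has j ≥ 2 unexposed stretches, with j bounded by the size of the exploration. By (17), such paths contribute $O((\ell/N)^{j-1})$ after normalization. Consequently,

$$E[M_{uv}\mid\mathcal F_L]-\xi_u^L\cdot\xi_v^L\to0$$

in probability.

On independent trees, $(\xi_u^L\cdot\xi_v^L)^2$ is uniformly integrable and has mean $r\nu_u^L\nu_v^L$. Truncation therefore gives $E(E[M_{uv}\mid\mathcal F_L])^2\ge r\nu_u^L\nu_v^L-o(1)$. Subtracting this from (22),

$$E\big(M_{uv}-E[M_{uv}\mid\mathcal F_L]\big)^2\le C_r\chi^L+o(1).$$

Couple the neighbourhoods of all the vertices of U simultaneously, and let L grow sufficiently slowly with N. □

The sum (21) can be approximated by colour coding (Alon *et al.* 1995). Colour the vertices at random with ℓ+1 colours. A given self-avoiding path has distinct colours with probability $\pi_\ell\ge e^{-\ell-1}$. Dynamic programming over endpoints and sets of colours sums all such paths in $2^\ell N^{O(1)}$ operations.

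After division by $\pi_\ell$, this gives a conditionally unbiased estimate of $M_{uv}$. Every $E[X_\gamma X_{\gamma'}]$ is nonnegative, being the mean of a polynomial with nonnegative coefficients in independent standard normal variables and indicators. The estimate therefore has second moment at most $EM_{uv}^2/\pi_\ell$. Averaging $\lceil N/\pi_\ell\rceil$ colourings gives mean squared error o(1), in $N^C$ operations.

### A.3.4 The algorithm

The method refines a global estimate on a neighbourhood that has been held out, as Mossel *et al.* (2016) do for block models. To estimate $A_{ab}$:

1. Explore the pattern to depth T from a and b. Return zero unless the explorations are disjoint trees. Delete the vertices of depth less than T, and call those of depth T the leaves.
2. Choose a set J of R vertices outside the trees. In the remaining graph, compute for all leaves u and u′
$$Q_{uu'}=\frac1R\sum_{v\in J}\frac{M_{uv}M_{u'v}}{\nu_v}.$$
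3. Factor the best rank-r approximation of Q as the Gram matrix of vectors $\hat\xi_u\in\mathbb R^r$. Form the leaf summaries (20) from these vectors.
4. Apply (13) up both trees, with δ = 0. Return $\mu_a\cdot\mu_b/\sqrt r$, clipped to a large fixed interval.

The quantities λ, φ and ν are computed from w, so the whole procedure takes polynomial time.

First consider step 4, without clipping, on Poisson trees with the ideal vectors $\xi_u$ at the leaves. By Lemmas 4 and 6, the root summaries have errors tending to zero as r → ∞.

Each leaf quality has mean at least 1/C, and each node has at least r/C children on average. The odds at a parent are at least $(rc)^{-1}\sum_ut_u$, unless it has too many children. So, for some fixed η > 0 with η ≤ min q, the quality at a node of depth T−1 is at least η with probability tending to 1. Apply Lemma 4 to these qualities capped at η, and use monotonicity and Lemma 1(b). For a suitable T and all large r, the roots satisfy

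$$Et_a\ge q_a-2\varepsilon,\qquad Et_b\ge q_b-2\varepsilon.$$

By Lemma 5, the ideal estimate has error at most $1-q_aq_b+5\varepsilon$. Since $EA_{ab}^4\le9$, clipping to a sufficiently large interval adds at most ε.

Now fix such an r. Step 1 exposes no edge between two remaining vertices, and the explored set has size bounded in probability. Lemma 7 therefore applies to the leaves and J. As N → ∞,

$$Q_{uu'}-\xi_u^T\Big(\frac1R\sum_{v\in J}\frac{\xi_v\xi_v^T}{\nu_v}\Big)\xi_{u'}\to0$$

in probability. The summands in the bracket are independent and uniformly integrable, with mean I. So the bracket tends to I in probability as R → ∞, uniformly over the weights.

For large R and then large N, the matrix Q is thus arbitrarily close in probability to the Gram matrix of the $\xi_u$. By compactness, the $\hat\xi_u$ are then close to the $\xi_u$, up to one common orthogonal transformation. The output is a bounded continuous function of these vectors and the tree observations, and it is invariant under that transformation. Its mean squared error is therefore within ε of that of the clipped ideal estimate. This proves result 2(ii). □

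## Appendix A.4: The reliable submatrix

Put $L_v=-\log(1-q_v)$ and

$$Z(t)=\sum_{uv}w_{uv}\,e^{-|L_u-L_v|}\,1\{\min(L_u,L_v)\le t<\max(L_u,L_v)\}.$$

Since $xe^{-x}\le1/2$, we have $\int Z(t)\,dt\le p/2$. Write w(U,S) for the weight between disjoint sets U and S. Equation (2) is equivalent to

$$rq_v=\sum_uw_{uv}G(q_v,q_u).\tag{23}$$

### A.4.1 Outside the submatrix

Let $S=S_{1-\theta}$. For t ≥ log(2/θ), put $U=\{v\notin S:L_v>t\}$. Optimality of S gives

$$w(U)+w(U,S)\le(1-\theta)r|U|.$$

Directly from the definition of G,

$$G(q_v,q_u)+G(q_u,q_v)\le1,\qquad G(q_v,q_u)\le e^{L_u-L_v}.$$

Sum (23) over U. Use the first bound for edges inside U or leading to S, and the second for all other edges. Since $q_v\ge1-\theta/2$ on U,

$$(1-\theta/2)r|U|\le(1-\theta)r|U|+Z(t).$$

Integrating over t ≥ log(2/θ) gives the second inequality in (6).

### A.4.2 Inside the submatrix

Let $S=S_{1+\theta}$. We may assume σ² < θ/2, since otherwise the first sum in (6) vanishes. For every U ⊂ S, optimality gives

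$$w(U)+w(U,S\setminus U)\ge(1+\theta)r|U|.\tag{24}$$

We first check that q > 0 on S. Suppose the set U of its zeros in S were nonempty. By (23), there would be no weight between U and S∖U. By (24), the restriction of w to U would then have an eigenvalue of at least 2r > rc. A small multiple q′ of its nonnegative leading eigenvector would satisfy $F_0(q')\ge q'$. Iteration would give a solution of (2) above q′, contradicting the maximality of q.

For $0\le t\le\log(\theta/(2\sigma^2))$, put $U=\{v\in S:L_v\le t\}$. Let x denote the odds of q. For v ∈ U we have $\sigma^2\le(\theta/2)(1-q_v)$, so

$$\Big(1+\frac\theta2\Big)\frac{G(q_v,q_u)}{q_v}\ge\frac{q_u(1-q_v)}{q_v(1-q_uq_v)}=\frac{x_u(1+x_v)}{x_v(1+x_u+x_v)}\ge\frac{x_u}{x_u+x_v}.$$

For an edge inside U, the last expression and its reverse add to 1. For an edge from v ∈ U to u ∈ S∖U, it is at least $1-e^{-(L_u-L_v)}$. Divide (23) by $q_v$, sum over U, and use (24):

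$$(1+\theta/2)r|U|\ge(1+\theta)r|U|-Z(t).$$

Integrating over the stated range of t gives the first inequality in (6). □
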